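\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OCP}[1]{(\mathbf{OCP}_{\mathbf{#1}})}
\newcommand{\TV}{\mathrm{TV}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Non-existence of optimal controls and a sharp lower bound for direct methods: an example in the optimization of chemotherapy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Olivier and Pouchol compute chemotherapy schedules for phenotype-structured healthy and cancer cells by continuation from a simplified problem, whose optimal controls switch at most once. We show that the problem at the end of this continuation may have no solution. Our example keeps the growth, competition and drug coefficients, the constraints and the initial masses of their first test case. It uses narrow initial densities centered at other phenotypes, a suitably long horizon, and sufficiently small (possibly zero) epimutation rates. For these data and all nearby ones, the problem is strictly feasible, but no admissible control satisfies the Pontryagin Maximum Principle. The best schedule with $N$ constant pieces misses the infimum by an amount of order exactly $1/N$. The global minimizers of a first-order accurate direct method with $N$ equal steps jump between low and high doses a number of times proportional to $N$. In contrast, without epimutations, every feasible problem has a solution when the proliferation and death rates of healthy cells are proportional.
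\end{abstract}

\section{Introduction}

This work starts from the article~\cite{OP} by Olivier and Pouchol, which continues~\cite{PCLT}. Both deal with healthy and cancer cells structured by their resistance to treatment. A cytotoxic and a cytostatic drug are used to minimize the final size of the tumor, under two state constraints which protect the healthy tissue.

In~\cite{PCLT}, there are no epimutations, and a quasi-optimal strategy is identified among the controls which are constant during a long first phase. In~\cite{OP}, the full problem $\OCP1$ is reached numerically by continuation from a problem $\OCP0$ without diffusion, coupling or state constraints. For $\OCP0$, optimal controls are proved to be bang-bang with at most one switch. The computed solutions of $\OCP1$ contain the tumor with a moderate cytostatic dose for a long time, and then strike it.

We ask how much of this picture can hold for $\OCP1$ in general. The answer is that even the existence of a locally optimal control can fail, and that it fails for the coefficients used in~\cite{OP}. We change only the shape of the initial densities, the horizon, and the epimutation rates, which must be small enough. For these data and all nearby ones, we prove the following.
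\begin{itemize}
\item No admissible control satisfies the Pontryagin Maximum Principle (PMP). Every extremal of the relaxed problem contains the tumor by alternating infinitely fast between no cytostatic drug and the maximal dose (Theorems~\ref{th_ref} and~\ref{th_stab}).
\item A schedule which is optimal and admissible up to an error $\mathcal E$ needs a total variation of order $1/\mathcal E$, and this order is attained (Theorem~\ref{th_rate}). As a result, the global minimizers of first-order accurate direct methods oscillate at the scale of the mesh (Corollary~\ref{cor_direct}).
\end{itemize}
We also locate the cause. Without epimutations, a feasible problem always has a solution if the ratio of the healthy proliferation and death rates does not depend on the phenotype. For any other pair of positive $C^2$ rates, the remaining data can be chosen so that it has none, provided the drug sensitivity of healthy cells is not required to be monotone (Theorem~\ref{th_exist}).

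The mechanism is the following. During containment, the turnover of cancer cells is useful, because it selects sensitive ones. The turnover of healthy cells is harmful for the same reason: it lowers the dose that the patient will tolerate at the end. Among all cytostatic schedules with a given mean effect on the tumor, on-off schedules slow down the healthy cells the most. Since the tumor should also stay at its maximal allowed size, the pulses must be infinitely fast.

\paragraph{Relaxed controls and what is new here.}
It is classical that a non-convex set of velocities may lead to sliding regimes~\cite{Gamkrelidze,Warga}, and that relaxed trajectories can be approximated at first order by rounding on a grid~\cite{SBD}. Our upper bound is of this known type. Non-convexity alone does not decide the question, as Theorem~\ref{th_exist} shows. The phenomenon also differs from chattering in the sense of Fuller, where an optimal control exists and has accumulating switches. We refer to~\cite{LS} for such arcs in oncology, and to~\cite{CGPT} for their approximation by controls of bounded variation under a convexity assumption. In the single-drug model with saturating pharmacodynamics of~\cite{LRLS}, optimal controls are continuous. Optimal cytotoxic schedules for one structured population are computed in~\cite{ABFHL}.

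To our knowledge, neither non-existence nor a lower bound on the variation of good controls was known for the model of~\cite{PCLT,OP}. The main task is to describe the containment phase of \emph{all} extremals, with both drugs and both state constraints present. We borrow an observation from the proof of~\cite[Theorem~1]{OP}: one moment of the adjoint state satisfies a closed linear equation. Here it becomes a system of two equations driven by the multipliers of the constraints.

\paragraph{Outline of the paper.}
Section~\ref{S2} presents the problem, the example and the relaxation. Section~\ref{S3} gives the form of the PMP that we need. The example is analyzed without epimutations in Section~\ref{S4}, and with them in Section~\ref{S5}. Section~\ref{S6} contains the bounds for direct methods, and Section~\ref{S7} the existence criterion. We end with perspectives and conclusions in Section~\ref{S8}.

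\section{Model and Optimal Control Problem}\label{S2}

\subsection{The Optimal Control Problem}

For $i\in\{H,C\}$, the density $n_i(t,x)$ of healthy or cancer cells with phenotype $x\in[0,1]$ solves
\begin{equation}\label{state}
\partial_t n_i=R_i\,n_i+\beta_i\Delta n_i,\qquad R_i(t,x)=g_i(t)r_i(x)-u_1(t)\mu_i(x)-d_i(x)I_i(t),
\end{equation}
with $n_i(0)=n_i^0$, and with Neumann conditions if $\beta_i>0$. Here
\[
g_i=\frac1{1+\alpha_iu_2},\qquad I_i=a_{iH}\rho_H+a_{iC}\rho_C,\qquad \rho_i=\int_0^1n_i\,dx .
\]
The functions $r_i,d_i,n_i^0>0$ and $\mu_i\geq0$ belong to $H^1(0,1)$. The constants satisfy $\beta_i\geq0$, $0<\alpha_H<\alpha_C$, $0\leq a_{HC}<a_{HH}$ and $0\leq a_{CH}<a_{CC}$. The problem $\OCP1$ is to minimize $\rho_C(T)$ over the measurable controls $0\leq u_j\leq u_j^{max}$ such that
\begin{equation}\label{constraints}
\frac{\rho_H}{\rho_H+\rho_C}\geq\theta_{HC},\qquad \rho_H\geq\theta_H\rho_H(0)\qquad\text{on }[0,T].
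\end{equation}
Such controls are called \emph{admissible}. The problem is \emph{strictly feasible} if some control makes both inequalities strict on $[0,T]$.

\subsection{The Example}

We take from the first test case of~\cite{OP} the values
\begin{gather*}
r_H=\frac{1.5}{1+x^2},\qquad d_H=\frac{1-0.1x}2,\qquad \mu_H=\frac{0.2}{0.49+x^2},\\
r_C=\frac{3}{1+x^2},\qquad d_C=\frac{1-0.3x}2,\qquad \mu_C=\Big(\frac{0.9}{0.49+0.6x^2}-1\Big)_+,\\
a_{HH}=a_{CC}=1,\quad a_{HC}=0.07,\quad a_{CH}=0.01,\quad \alpha_H=0.01,\quad\alpha_C=1,\\
u_1^{max}=2,\quad u_2^{max}=5,\quad\theta_{HC}=0.4,\quad\theta_H=0.6,\quad\rho_H(0)=2.7,\quad\rho_C(0)=0.5 .
\end{gather*}
Our initial densities are the Gaussians with these masses given by
\[
n_i^0(x)=K_i\exp\Big(-\frac{(x-x_i)^2}{2\varepsilon_i}\Big),\qquad x_H=\frac1{10},\quad x_C=\frac34,\quad \varepsilon_H=1300\,\varepsilon,\quad\varepsilon_C=\varepsilon .
\]
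Together with $\beta_H=\beta_C=0$, these are the \emph{reference data}. We will also perturb $(r_i,d_i,\mu_i,n_i^0,\beta_i)$, measuring distances in $H^1$ for the functions. Until Section~\ref{S7}, the constants $a_{ij}$, $\alpha_i$, $u_j^{max}$, $\theta_{HC}$, $\theta_H$ keep the above values. The constraints~\eqref{constraints} then read
\[
\sigma:=\log\frac{1.5\,\rho_H}{\rho_C}\geq0,\qquad \sigma_H:=\log\frac{\rho_H}{0.6\,\rho_H(0)}\geq0 .
\]

\subsection{Relaxed Controls}

As $u_2$ runs through $[0,5]$, the pair $(g_C,g_H)$ describes the strictly concave arc
\[
\Gamma=\Big\{\Big(g,\frac{100g}{1+99g}\Big):\ \frac16\leq g\leq1\Big\}.
\]
Its convex hull $K$ is the region between $\Gamma$ and its chord. The height above the chord is
\[
h:=g_H-\tfrac{33}{35}-\tfrac2{35}g_C ,
\]
so that $h\geq0$ on $K$. A direct computation gives
\begin{equation}\label{height}
h=\frac{33\,u_2(5-u_2)}{35(1+u_2)(100+u_2)}\qquad\text{on }\Gamma .
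\end{equation}
The slope of $\Gamma$ at the endpoint $(\frac16,\frac{20}{21})$, which corresponds to $u_2=5$, is $16/49$. Hence
\begin{equation}\label{slope}
0\leq g_H-\tfrac{20}{21}\leq\tfrac13\big(g_C-\tfrac16\big)\qquad\text{on }K .
\end{equation}

A \emph{relaxed control} is a measurable map $v=(u_1,g_C,g_H):[0,T]\to[0,2]\times K$. It is \emph{ordinary} if $(g_C,g_H)\in\Gamma$ almost everywhere, that is, if it comes from a pair $(u_1,u_2)$. Ordinary controls are weak-$*$ dense in relaxed controls~\cite{Warga}. We say that $v$ \emph{slides} on an interval if, almost everywhere on it,
\begin{equation}\label{slide}
\sigma=0,\qquad u_1=0,\qquad h=0,\qquad \tfrac34\leq g_C\leq\tfrac56 .
\end{equation}
By~\eqref{height}, such a control is not ordinary. It is the limit of fast pulses in which $u_2=5$ during $20\%$ to $30\%$ of the time, and $u_2=0$ otherwise.

\section{A Maximum Principle with State Constraints}\label{S3}

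In this section $T$ is fixed. Constants are uniform in the relaxed control and locally uniform in the data, including near $\beta_i=0$. For a coefficient $f$ of population $i$, we write $\bar f(t)=\rho_i(t)^{-1}\int_0^1 fn_i(t)\,dx$.

\paragraph{The state equation.}
The space $H^1(0,1)$ is an algebra on which the Neumann heat semigroup is a contraction. Solutions of~\eqref{state} are positive and satisfy $\rho_i\leq\rho_i(0)e^{T\max r_i}$. Duhamel's formula and Gronwall's lemma thus give a unique solution, bounded in $C([0,T];H^1)$ and continuously differentiable with respect to $v\in L^\infty$. The functions $\log\rho_i$, $\bar r_i$, $\bar d_i$, $\bar\mu_i$ are uniformly bounded and uniformly Lipschitz in time.

Moreover, if the data converge and $v_k\to v$ weak-$*$, then the densities converge uniformly on $[0,T]\times[0,1]$. Indeed, their time derivatives are bounded in $(H^1)'$, so Ascoli's theorem applies. Every limit solves~\eqref{state}, because the equation is affine in $v$. In particular, the relaxed problem has a minimizer as soon as it is feasible. We denote its value by $V>0$.

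\paragraph{Switching functions.}
Fix $v$. For $t\leq s$, let $e_i(t,s,\cdot)$ solve $-\partial_te_i=R_ie_i+\beta_i\Delta e_i$ with $e_i(s,s,\cdot)=1$ and the same boundary conditions. It is bounded in $H^1$. Set
\[
\langle f\rangle_i^{t,s}=\frac1{\rho_i(s)}\int_0^1f(x)\,n_i(t,x)\,e_i(t,s,x)\,dx .
\]
An integration by parts gives
\begin{equation}\label{kernel}
\langle f\rangle_i^{s,s}=\bar f(s),\qquad \partial_t\langle f\rangle_i^{t,s}=-\frac{\beta_i}{\rho_i(s)}\int_0^1f'\,(e_i\partial_xn_i-n_i\partial_xe_i)\,dx=O(\beta_i).
\end{equation}
Given finite signed measures $\zeta_H,\zeta_C$ on $[0,T]$, define
\begin{equation}\label{volterra}
P_i[f](t)=\int_{[t,T]}\langle f\rangle_i^{t,s}\,d\eta_i(s),\qquad d\eta_i=d\zeta_i-\rho_i\sum_ja_{ji}P_j[d_j]\,ds .
\end{equation}
For $f=d_i$, this is a linear Volterra system, which has a unique bounded solution. Each $P_i[f]$ is left-continuous with bounded variation. When the masses of the $\zeta_i$ are bounded, \eqref{kernel} gives
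\begin{equation}\label{dP}
dP_i[f]=-\bar f\,d\eta_i+O(\beta_i)\,dt .
\end{equation}
The switching functions are
\[
\Phi_1=-P_H[\mu_H]-P_C[\mu_C],\qquad\Phi_C=P_C[r_C],\qquad\Phi_H=P_H[r_H],\qquad\Phi=\Phi_C+\tfrac2{35}\Phi_H .
\]

The first variation of the state in a direction $\delta v$ satisfies
\[
\delta\log\rho_i(s)=\int_0^s\Big\langle r_i\,\delta g_i(t)-\mu_i\,\delta u_1(t)-d_i\sum_ja_{ij}\rho_j(t)\,\delta\log\rho_j(t)\Big\rangle_i^{t,s}dt .
\]
Integrate against $\eta_i$ and sum over $i$. The terms containing the $a_{ij}$ cancel, and we obtain
\begin{equation}\label{gradient}
\sum_i\int\delta\log\rho_i\,d\zeta_i=\int_0^T\big(\Phi_1\,\delta u_1+\Phi_C\,\delta g_C+\Phi_H\,\delta g_H\big)\,dt .
\end{equation}
Now take a Dirac mass for one of the $\zeta_i$ and zero for the other. Integrating~\eqref{gradient} by parts, at each point of the segment between two controls $v$ and $\tilde v$, yields
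\begin{equation}\label{lipschitz}
\max_{[0,T]}\big|\log\rho_i[v]-\log\rho_i[\tilde v]\big|\leq C\max_{t\leq T}\Big|\int_0^t(v-\tilde v)\Big| .
\end{equation}

\paragraph{Extremals.}
Let $v$ be an admissible relaxed control, with contact sets $F=\{\sigma=0\}$ and $F_H=\{\sigma_H=0\}$. We call $v$ an \emph{extremal} if there are a number $\lambda\geq0$ and non-negative measures $\nu$ on $F$ and $\nu_H$ on $F_H$, not all zero, with the following property. For
\[
\zeta_C=\lambda\delta_T+\nu,\qquad\zeta_H=-\nu-\nu_H ,
\]
and for almost every $t$, the value $v(t)$ minimizes over $[0,2]\times K$ the function
\begin{equation}\label{hamiltonian}
\Phi_1u_1+\Phi_Cg_C+\Phi_Hg_H=\Phi_1u_1+\Phi\,g_C+\Phi_Hh+\tfrac{33}{35}\Phi_H .
\end{equation}
A linear function has the same minimum on $\Gamma$ and on $K$. For an ordinary control, this is therefore the usual PMP with state constraints, written as a minimum condition. We recall its classical proof by separation, since we need a by-product.

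\begin{lemma}\label{lem_pmp}
Relaxed minimizers are extremals, and so are the local minimizers of $\OCP1$ for the $L^1$ distance. If an admissible $v$ has no multipliers with $\lambda=0$, then there are a relaxed control $\tilde v$ and $c>0$ such that $v_\tau=v+\tau(\tilde v-v)$ satisfies $\sigma,\sigma_H\geq c\tau$ on $[0,T]$ for all small $\tau>0$.
\end{lemma}

\begin{proof}
As $\tilde v$ varies, the first variations in the direction $\tilde v-v$ give a convex set of triples
\[
\big(\delta\log\rho_C(T),\,-\sigma-\delta\sigma,\,-\sigma_H-\delta\sigma_H\big)\in\R\times C([0,T])^2 .
\]
If this set misses the open cone of negative triples, the Hahn--Banach theorem provides $(\lambda,\nu,\nu_H)$. The choice $\tilde v=v$ gives the conditions on the supports, and~\eqref{gradient} gives the minimum condition.

Otherwise, for some $\tilde v$ and all small $\tau$, the control $v_\tau$ has a lower cost than $v$ and satisfies $\sigma,\sigma_H\geq c\tau$. Thus $v$ is not a relaxed minimizer. If $v$ is ordinary, then $v_\tau$ is a weak-$*$ limit of ordinary controls which agree with $v$ outside sets of measure $\tau T$. These are eventually admissible and better than $v$, so $v$ is not a local minimizer.

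The last assertion follows from the same alternative with the first component removed.
\end{proof}

\section{Resolution of the Example without Epimutations}\label{S4}

\begin{theorem}\label{th_ref}
For every $\kappa\in(0,1)$, there is $c_0>0$ with the following property. Assume that
\begin{equation}\label{regime}
0<\varepsilon\leq c_0,\qquad c_0^{-1}\log(1/\varepsilon)\leq T\leq c_0/\varepsilon .
\end{equation}
Then the problem with the reference data is strictly feasible. For each extremal, all multipliers have $\lambda>0$, and there is $t_0<7$ such that:
\begin{itemize}
\item no drug is given on $[0,t_0]$;
\item the control slides on $[t_0,\kappa T+2]$;
\item $u_2=5$ and $\sigma_H=0$ on $[T-\frac15\log(1/\varepsilon),T]$.
\end{itemize}
\end{theorem}

The proof uses the following comparison lemma several times.

\begin{lemma}\label{lem_comp}
Let $Z$ be left-continuous with bounded variation on $[0,b]$, and let $G\subset[0,b]$ be closed. Assume that $Z\leq M$ on $G$, and that $dZ\geq a(t)(Z-M)\,dt$ on $[0,b)\setminus G$, where $a\geq0.1$ is bounded. Then
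\[
Z(t)\leq M+(Z(b)-M)_+\,e^{-0.1(b-t)} .
\]
\end{lemma}

\begin{proof}
The function $(Z-M)\exp(-\int_0^{\cdot}a)$ is non-decreasing between $t\notin G$ and the next point of $G\cup\{b\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_ref}]
It suffices to prove that the conclusions eventually hold along any sequence of parameters and extremals with
\[
\varepsilon\to0,\qquad\varepsilon T\to0,\qquad T/\log(1/\varepsilon)\to\infty .
\]
In this proof, $C$ does not depend on $\varepsilon$, $T$ or the control, and $o(1)$ refers to the sequence. Let $k_i=r_i/d_i$ and $m_i=\mu_i/d_i$. The values at $x_i$ are rational numbers, which we give to five decimals:
\[
\begin{array}{c|ccccccc}
 & r_i&d_i&\mu_i&k_i&m_i&k_i'&m_i'\\ \hline
H&1.48515&0.495&0.4&3.00030&0.80808&-0.29106&-0.24161\\
C&1.92&0.3875&0.08761&4.95484&0.22610&-2.83864&-2.96513
\end{array}
\]
From now on, $k_i,m_i,k_i',m_i'$ denote these values. We also set $\tilde k_i(t)=\bar r_i/\bar d_i$ and $\tilde m_i(t)=\bar\mu_i/\bar d_i$, so that
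\begin{equation}\label{mass}
\frac{d}{dt}\log\rho_i=\bar d_i\,\big(\tilde k_ig_i-\tilde m_iu_1-I_i\big).
\end{equation}

\medskip\noindent\textit{Step 1: estimates valid for all relaxed controls.}
We have $\rho_i\leq\max(\rho_i(0),\max r_i/d_i)$. Hence $\varphi=\int_0^tR_i\,ds$ is $CT$-Lipschitz in $x$, and $|\varphi''|\leq CT$ on a fixed neighborhood of $x_i$. A maximum point $y$ of $n_i(t,\cdot)=n_i^0e^\varphi$ therefore satisfies $|y-x_i|\leq C\varepsilon T$. It is a critical point, and
\[
|\varphi(x)-\varphi(y)-\varphi'(y)(x-y)|\leq CT(x-y)^2\qquad\text{for all }x\in[0,1].
\]
It follows that, uniformly in $t$ and $x$,
\[
n_i(t,x)=n_i(t,y)\exp\Big(-(1+o(1))\frac{(x-y)^2}{2\varepsilon_i}\Big).
\]
For $f\in\{r_i,d_i,\mu_i\}$, this gives $\bar f=f(x_i)+o(1)$. The derivative of $\bar f$ is the covariance of $f$ and $R_i$, which equals $\varepsilon_i\big(f'(x_i)\partial_xR_i(t,x_i)+o(1)\big)$. In particular,
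\begin{equation}\label{drift}
\frac{d\tilde k_i}{dt}=\varepsilon_i\big(k_i'\,\partial_xR_i(t,x_i)+o(1)\big),\qquad
\frac{d\tilde m_i}{dt}=\varepsilon_i\big(m_i'\,\partial_xR_i(t,x_i)+o(1)\big).
\end{equation}
Since $k_C/6-2m_C-0.0301>0.34$, equation~\eqref{mass} yields
\begin{equation}\label{bounds}
\rho_H<3.01,\qquad\tfrac13\leq\rho_C\leq5 .
\end{equation}
It also yields
\begin{equation}\label{sigmadot}
\big|\dot\sigma-(1.4-1.835\,g_C+1.485\,h-0.312\,u_1+Q)\big|\leq0.005,
\end{equation}
where $Q=(0.529275\,e^{-\sigma}-0.491125)\rho_H$. (The error is in fact below $0.002$.) Note that $Q\leq0.115$ when $\sigma\geq0$, and $Q\geq0$ when $\sigma=0$. We draw three consequences:
\begin{itemize}
\item[(A)] if $u_2=5$ and $|\sigma|$ is small enough, then $\dot\sigma\geq0.4$;
\item[(B)] if $u_1=u_2=0$ and $\sigma\geq0$, then $\dot\sigma\leq-0.31$;
\item[(C)] if $\sigma=u_1=h=0$ on an interval, then the control slides there.
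\end{itemize}
Finally, the constant control $(u_1,u_2)=(0,5)$ gives $\rho_C\leq0.83$ and $\rho_H\geq2.7$. This proves strict feasibility.

\medskip\noindent\textit{Step 2: the adjoint system and the contact conditions.}
Consider an extremal, and set $X=P_C[d_C]$ and $Y=-P_H[d_H]$. These functions vanish after $T$, and by~\eqref{dP},
\begin{equation}\label{XY}
\begin{aligned}
dX&=\bar d_C\big[\rho_C(X-0.07Y)\,dt-d\nu-\lambda\delta_T\big],\\
dY&=\bar d_H\big[\rho_H(Y-0.01X)\,dt-d\nu-d\nu_H\big].
\end{aligned}
\end{equation}
In reversed time, this system is cooperative with non-negative sources, so $X,Y\geq0$. Fubini's theorem in~\eqref{volterra} gives
\begin{equation}\label{Phi}
\begin{gathered}
\Phi_C=\tilde k_CX+\int_t^TX\,d\tilde k_C,\qquad \Phi_H=-\tilde k_HY-\int_t^TY\,d\tilde k_H,\\
\Phi_1=\tilde m_HY-\tilde m_CX+\int_t^T\big(Y\,d\tilde m_H-X\,d\tilde m_C\big).
\end{gathered}
\end{equation}
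Neither constraint is active at $t=0$. We claim that
\begin{align}
&\Phi_C(t)\leq\tfrac13\big(-\Phi_H(t)\big)_+&&\text{for }t\in F,\label{contactF}\\
&\Phi_1(t)\leq0,\quad\text{and}\quad\Phi_1(t^+)\geq0\ \text{ if }t<T,&&\text{for }t\in F_H.\label{contactH}
\end{align}
If~\eqref{contactF} fails, then~\eqref{slope} and left-continuity force $u_2=5$ just before $t$. By (A), $\sigma$ is then negative just before $t$, which is impossible.

If $t\in F_H$ and $\Phi_1(t)>0$, then $u_1=0$ just before $t$. There, $(\log\rho_H)'\geq\bar d_H(2.85-1.105\rho_H)>0$, because $\rho_H$ is close to $1.62$. This violates $\sigma_H\geq0$ before $t$. Finally,
\begin{equation}\label{toxic}
u_1=2\quad\Longrightarrow\quad(\log\rho_H)'\leq\bar d_H(3.01-1.61-1.62)\leq-0.1 ,
\end{equation}
which excludes $\Phi_1(t^+)<0$.

\medskip\noindent\textit{Step 3: normality and decay.}
Let $E=\varepsilon\int_0^T(X+Y)\,dt$. By~\eqref{drift}, the integrals in~\eqref{Phi} are bounded by $CE$. Set $W=Y-3X$. On $[0,T)\setminus F_H$,
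\begin{equation}\label{W}
\begin{aligned}
dW&=(3\bar d_C-\bar d_H)\,d\nu+(2.99\,\bar d_H\rho_H-2.37\,\bar d_C\rho_C)X\,dt+(\bar d_H\rho_H+0.21\,\bar d_C\rho_C)W\,dt\\
&\geq(\bar d_H\rho_H+0.21\,\bar d_C\rho_C)\,W\,dt ,
\end{aligned}
\end{equation}
where we used $\rho_C\leq1.5\rho_H$. On $F_H$, \eqref{contactH} gives $Y\leq0.28X+CE$, hence $W\leq CE$. If $T\notin F_H$, then $W(T)\leq0$. By Lemma~\ref{lem_comp}, $W\leq CE$ on $[0,T]$.

On $F$, condition~\eqref{contactF} now gives $\tilde k_CX\leq\tilde k_HX+CE$, hence $X\leq CE$. On $[0,T)\setminus F$,
\begin{equation}\label{X}
dX=\bar d_C\rho_C\,(0.79X-0.07W)\,dt,\qquad\text{with }0.79\,\bar d_C\rho_C\geq0.1 .
\end{equation}
If $T\notin F$, then $X(T)=\lambda\bar d_C(T)$. Lemma~\ref{lem_comp} and the bound on $W$ give
\[
X+Y\leq C\lambda e^{-0.1(T-t)}+CE .
\]
Integrating and using $\varepsilon T\to0$, we find $\int_0^T(X+Y)\,dt\leq C\lambda$. If $\lambda=0$, then $X=Y=0$, and $\nu=\nu_H=0$ by~\eqref{XY}, which is excluded. We may thus take $\lambda=1$, and we have
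\begin{equation}\label{decay}
X+Y\leq C\big(e^{-0.1(T-t)}+\varepsilon\big),\qquad Y\leq3X+C\varepsilon,\qquad E\leq C\varepsilon .
\end{equation}

\medskip\noindent\textit{Step 4: the last arc.}
Let $T_1=T-\frac14\log(1/\varepsilon)$. Since $dX\leq2X\,dt$ and $X(T)\geq0.38$, we have
\begin{equation}\label{Xlower}
X(t)\geq0.38\,e^{-2(T-t)}\geq0.38\sqrt\varepsilon\qquad\text{on }[T_1,T].
\end{equation}
On this interval, $\Phi_C-\frac13(-\Phi_H)_+\geq(\tilde k_C-\tilde k_H)X-C\varepsilon>0$. It therefore contains no point of $F$, and $u_2=5$ on it. By~\eqref{mass}, $\rho_C\leq0.9$ on $[T_2,T]$, where $T_2=T_1+C$.

Let $(a,b)$ be a component of $(T_2,T)\setminus F_H$. On it,
\[
\dot\Phi_1=\bar\mu_H\rho_H(Y-0.01X)-\bar\mu_C\rho_C(X-0.07Y).
\]
Wherever $\Phi_1\geq0$, we have $Y\geq0.27X$ by~\eqref{Phi} and~\eqref{Xlower}, and hence
\[
\dot\Phi_1\geq(0.39\cdot1.62\cdot0.26-0.088\cdot0.9)X>0 .
\]
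This also applies to the right limits at $a$. On the other hand, $\Phi_1(b)\leq0$. This follows from~\eqref{contactH} if $b\in F_H$, and from $Y(T)=0$ if $b=T\notin F_H$. Therefore $\Phi_1<0$ on $(a,b)$ and $\Phi_1(a^+)<0$. By~\eqref{contactH} we must have $a=T_2$, and by~\eqref{toxic}, $b-a\leq C$. Thus $\rho_H=1.62$ on $[T_1+C,T]$, which proves the third assertion.

Let $\gamma=m_C/m_H$, and let $(\rho^*,u^*)$ solve
\[
\tfrac{20}{21}k_H-m_Hu^*=1.62+0.07\rho^*,\qquad \tfrac16k_C-m_Cu^*=\rho^*+0.0162 .
\]
One finds $\gamma\approx0.27980$, $\rho^*\approx0.47263$ and $u^*\approx1.49038$. On the last arc, $u_1$ is determined by $\dot\rho_H=0$, and~\eqref{mass} becomes
\[
(\log\rho_C)'=\bar d_C(1-0.07\gamma)(\rho^*-\rho_C)+o(1).
\]
The length of this arc tends to infinity. So $(\rho_C,u_1)\to(\rho^*,u^*)$ uniformly on $[T-L,T]$, for every fixed $L$. Also, $\Phi_1=0$ almost everywhere on this arc by~\eqref{contactH}. Consequently, almost everywhere on $[T-L,T]$,
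\begin{equation}\label{terminal}
Y=\gamma X+o(1),\qquad\partial_xR_i(t,x_i)=S_i+o(1),
\end{equation}
where
\[
S_H=d_H(x_H)\big(\tfrac{20}{21}k_H'-u^*m_H'\big)\approx0.04103,\qquad S_C=d_C(x_C)\big(\tfrac16k_C'-u^*m_C'\big)\approx1.52909 .
\]

\medskip\noindent\textit{Step 5: signs of the switching functions during the first phase.}
We say that a property holds \emph{early} if, for each fixed $\kappa'<1$, it eventually holds on $[0,\kappa'T]$. Let
\[
\Lambda=-\varepsilon k_C'S_C\int_0^TX\,dt .
\]
By~\eqref{decay} and~\eqref{Xlower}, $\Lambda/\varepsilon$ stays between two positive constants. A hat will denote division by $\Lambda$. Since $T/\log(1/\varepsilon)\to\infty$, the functions $\hat X$ and $\hat Y$ are bounded early.

By~\eqref{decay}, $\int_0^{T-L}(X+Y)\,dt\leq C(e^{-0.1L}+\varepsilon T)$. We insert~\eqref{drift} and~\eqref{terminal} in~\eqref{Phi}, pass to the limit along the sequence, and then let $L\to\infty$. We obtain that, early,
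\begin{equation}\label{early}
\hat\Phi_C=k_C\hat X-1+o(1),\quad\hat\Phi_H=w-k_H\hat Y+o(1),\quad\hat\Phi_1=w_1+m_H\hat Y-m_C\hat X+o(1),
\end{equation}
with
\begin{equation}\label{weights}
w=\frac{\varepsilon_H}{\varepsilon_C}\,\frac{\gamma\,k_H'S_H}{k_C'S_C}\approx1.0007,\qquad w_1=\frac{m_C'}{k_C'}-w\,\frac{m_H'}{k_H'}\approx0.2138 .
\end{equation}
In particular, \eqref{contactF} implies that, early,
\begin{equation}\label{contactearly}
4.95\,\hat X\leq1+\big(1.001\,\hat Y-\tfrac13\big)_++o(1)\qquad\text{on }F .
\end{equation}

We now apply Lemma~\ref{lem_comp} four times. To get a bound on $[0,\kappa'T]$, we take $b=\kappa''T$ with $\kappa'<\kappa''<1$, so that the exponential term is $o(1)$. All the following statements hold early.

\emph{(i)} On $F_H$, \eqref{contactH} and~\eqref{early} give $m_H\hat Y\leq m_C\hat X$, hence $W\leq0$. By~\eqref{W}, $\hat Y\leq3\hat X+o(1)$.

\emph{(ii)} Then~\eqref{contactearly} gives $\hat X\leq0.345$ on $F$. By~\eqref{X}, $\hat X\leq0.35$. It follows that $\hat\Phi_1\geq0.1$. Thus $u_1=0$ and, by~\eqref{contactH}, there is no point of $F_H$.

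\emph{(iii)} Let $q=\bar d_H/\bar d_C$ and $Z=Y-qX$. The measure $\nu$ cancels in $dZ$, and
\[
dZ=\big[\bar d_H(I_HY-I_CX)-\dot qX\big]\,dt\geq\bar d_HI_H\,(Z-0.09X)\,dt .
\]
Here we used $I_C/I_H\leq1.51/1.105<1.3666$, $1.2774<q<1.28$ and $\dot q=O(\varepsilon)$. The lemma, with $G=\emptyset$, gives $\hat Z\leq0.09\cdot0.35+o(1)$. Hence $\hat Y\leq1.28\hat X+0.032$.

\emph{(iv)} Now~\eqref{contactearly} gives $4.95\hat X\leq1+(1.29\hat X-0.3)_++o(1)$, hence $\hat X\leq0.205$ on $F$. By~\eqref{X}, $\hat X\leq0.21$, and so $\hat Y\leq0.31$. It follows that $\hat\Phi_H\geq0.06$.

By~\eqref{hamiltonian}, we conclude that $u_1=h=0$ early. Moreover, $u_2=0$ where $\Phi<0$, and $u_2=5$ where $\Phi>0$.

\medskip\noindent\textit{Step 6: the sliding arc.}
We work on $[0,\kappa'T]$, with $\kappa<\kappa'<1$. By (A) and (B),
\begin{equation}\label{contactPhi}
\Phi(t)\leq0\leq\Phi(t^+)\qquad\text{for }t\in F .
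\end{equation}
By~\eqref{dP},
\begin{equation}\label{dPhi}
d\Phi=D\,dt-\big(\bar r_C-\tfrac2{35}\bar r_H\big)d\nu,\qquad D:=\bar r_C\rho_C(X-0.07Y)-\tfrac2{35}\bar r_H\rho_H(Y-0.01X).
\end{equation}
Wherever $\Phi\geq0$, \eqref{early} gives $\hat X\geq0.18$. Together with~\eqref{bounds} and $\hat Y\leq0.31$, this yields
\begin{equation}\label{Dpos}
\hat D\geq\tfrac{1.91}3\,(0.18-0.022)-\tfrac2{35}\cdot1.49\cdot3.01\cdot0.31>0.02 .
\end{equation}
The same holds for right limits.

Suppose that $t\leq\kappa T+2$, that $\Phi(t^+)\geq0$, and that some interval $(t,t')$ does not meet $F$. Then $\hat\Phi$ increases at rate at least $0.02$ until the next point of $F$. By~\eqref{contactPhi}, there is no such point up to $\kappa'T$. This contradicts the boundedness of $\hat\Phi$, so no such $t$ exists.

It follows that $\Phi<0$, and no drug is given, until the first point $t_0$ of $F$. Since $\sigma(0)=\log8.1<2.1$, (B) gives $t_0<7$. It also follows, with~\eqref{contactPhi}, that $F\supset[t_0,\kappa T+2]$. By (C), the control slides on this interval.
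\end{proof}

\begin{remark}\label{rem_strict}
On $(t_0,\kappa T+2)$, \eqref{contactPhi} and left-continuity give $\Phi=0$. By~\eqref{dPhi} and~\eqref{Dpos}, $\nu$ has a positive continuous density there. On the same interval, $\sigma_H$, $\Phi_1$, $\Phi_H$ and $D$ are continuous and positive.
\end{remark}

\section{Adding Epimutations}\label{S5}

We now fix $\kappa$, $\varepsilon$ and $T$ as in Theorem~\ref{th_ref}, with $c_0$ so small that $\kappa T\geq10$, and we set $J=[8,\kappa T]$. From here on, constants may depend on these choices. The \emph{error} of a relaxed control, admissible or not, is
\[
\mathcal E(v)=\max\Big\{0,\ \log\frac{\rho_C(T)}V,\ \max_{[0,T]}(-\sigma),\ \max_{[0,T]}(-\sigma_H)\Big\}.
\]

\begin{theorem}\label{th_stab}
The following holds for all data close enough to the reference data, and in particular for the reference functions with any sufficiently small $\beta_H,\beta_C\geq0$.
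\begin{itemize}
\item[(a)] The problem is strictly feasible. Every extremal slides on $J$, and all its multipliers have $\lambda>0$. Consequently, no ordinary control is an extremal, and $\OCP1$ has neither a minimizer nor a local minimizer for the $L^1$ distance.
\item[(b)] There is a constant $C$ such that every relaxed control satisfies
\begin{equation}\label{growth}
\int_J\big(|\sigma|+h+u_1\big)\,dt\leq C\,\mathcal E(v).
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By the continuity statement of Section~\ref{S3} and weak-$*$ compactness, the densities depend continuously on the data, uniformly in the control. Hence strict feasibility, the bound $\rho_H<3.01$, the estimate~\eqref{sigmadot} and (A), (B), (C) persist near the reference data.

\medskip\noindent\textit{An auxiliary problem.}
For $\delta>0$, we minimize
\[
\log\rho_C(T)+\frac z\delta-\delta\int_J(\sigma+h+u_1)\,dt
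\]
over the relaxed controls $v$ and the numbers $z\geq0$ such that $\sigma,\sigma_H\geq-z$ on $[0,T]$. A minimizer exists. We claim that, if $\delta$ is small and the data are within $\delta$ of the reference data, every minimizer has $z=0$ and slides on $J$.

The claim shows that the minimum is at least $\log V$. Testing with $(v,\mathcal E(v))$ and using $|\sigma|\leq\sigma+2\mathcal E(v)$ then proves (b).

\medskip\noindent\textit{Passing to the limit.}
To prove the claim, take $\delta_k\to0$, data within $\delta_k$ of the reference data, and minimizers $(v_k,z_k)$. It suffices to prove the conclusion along a subsequence. Comparison with an admissible control gives $z_k\leq C\delta_k$.

The separation argument of Lemma~\ref{lem_pmp} provides multipliers $(\lambda_k,\nu_k,\nu_{H,k})$ of total mass one. The measures are carried by $\{\sigma=-z_k\}$ and $\{\sigma_H=-z_k\}$. The switching functions are built with $\nu_k+\lambda_k\delta_k\mathbf 1_J\,dt$ in place of $\nu$, and $v_k(t)$ minimizes
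\begin{equation}\label{hamk}
(\Phi_1^k-\lambda_k\delta_k\mathbf 1_J)\,u_1+\Phi^k g_C+(\Phi_H^k-\lambda_k\delta_k\mathbf 1_J)\,h .
\end{equation}
If $z_k>0$, variations of $z$ show that $\lambda_k/\delta_k$ is the mass of $\nu_k+\nu_{H,k}$, so that $\lambda_k\leq\delta_k$.

Along a subsequence, the controls and the multipliers converge weak-$*$ to $v$ and $(\lambda,\nu,\nu_H)$. The limit multipliers have total mass one. The densities converge uniformly, so $v$ is admissible for the reference data, and $\nu,\nu_H$ are carried by its contact sets. By~\eqref{kernel}, the kernels in~\eqref{volterra} converge uniformly. The integrals against the measures $\zeta_i^k$ therefore converge boundedly and almost everywhere. They converge locally uniformly on every open interval where the limit measures have no atom. By Gronwall's lemma, the same is true of the functions $P_i^k[f]$.

In particular, the switching functions converge in $L^1$, and the integrated minimum condition passes to the limit. Thus $v$ is an extremal for the reference data. Theorem~\ref{th_ref} gives $\lambda>0$, hence $z_k=0$ for large $k$.

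\medskip\noindent\textit{Excluding excursions from the constraint.}
Let $J'=[7,\kappa T+1]$. By Remark~\ref{rem_strict}, the convergence is uniform on $J'$. For large $k$, the coefficients of $u_1$ and $h$ in~\eqref{hamk} are thus positive on $J'$, and the second constraint is inactive there. So $v_k$ satisfies $u_1=h=0$ on $J'$, with $u_2=0$ where $\Phi^k<0$ and $u_2=5$ where $\Phi^k>0$. By~\eqref{dP}, on the part of $J'$ where the first constraint is inactive,
\[
\dot\Phi^k=D+o(1)>0 ,
\]
where $D$ is the function in~\eqref{dPhi} for the limit extremal.

Since $\nu$ charges $(7,8)$ and $(\kappa T,\kappa T+1)$, so does $\nu_k$. Hence $\sigma[v_k]$ vanishes somewhere in each of these intervals. If it did not vanish on all of $J$, there would be $a<b$ in $J'$ with $\sigma(a)=\sigma(b)=0$ and $\sigma>0$ on $(a,b)$. If $\Phi^k(a^+)<0$, no drug is given just after $a$, which contradicts (B). Otherwise $\Phi^k>0$ on $(a,b)$, so $u_2=5$ just before $b$, which contradicts (A). Thus $\sigma=0$ on $J$, and (C) proves the claim.

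\medskip\noindent\textit{Proof of (a).}
Take any sequence of data converging to the reference data, with arbitrary extremals and multipliers of total mass one. The last two paragraphs of the argument (passing to the limit and excluding excursions) apply with $z_k=0$ and without the terms in $\delta_k$. They show that, along a subsequence, $\lambda_k>0$ and $v_k$ slides on $J$. This proves the statement on extremals. The rest follows from~\eqref{height} and Lemma~\ref{lem_pmp}.
\end{proof}

\begin{remark}
The problem $\OCP0$ always has a solution, since it involves $g_C$ but not $g_H$. For the data of Theorem~\ref{th_stab}, no path of ordinary extremals can lead from this solution to $\OCP1$, in whatever order the parameters are restored.
\end{remark}

\section{Consequences for Direct Methods}\label{S6}

We keep the data of Theorem~\ref{th_stab}, and we write $\TV_J$ for the total variation on $J$.

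\begin{theorem}\label{th_rate}
There are constants $c,C>0$ with the following properties.
\begin{itemize}
\item[(a)] Every ordinary control with $\TV_J(u_2)<\infty$, admissible or not, satisfies
\[
\mathcal E\geq\frac{c}{1+\TV_J(u_2)} .
\]
\item[(b)] For every large $N$, some admissible ordinary control, constant on each of $N$ equal subintervals of $[0,T]$, satisfies $\rho_C(T)\leq V+C/N$.
\end{itemize}
In particular, $V$ is the infimum of $\OCP1$. The infimum over admissible controls with at most $N$ constant pieces, with free switching times, is $V+\Theta(1/N)$.
\end{theorem}

\begin{proof}
(a) Let
\[
f=\dot\sigma+(\bar\mu_H-\bar\mu_C)u_1=\bar r_Hg_H-\bar r_Cg_C+\bar d_CI_C-\bar d_HI_H .
\]
The averages and the masses are uniformly Lipschitz, so $\TV_J(f)\leq C(1+\TV_J(u_2))$. If $|\sigma|+h$ is small enough, then $u_2$ is close to $0$ or to $5$ by~\eqref{height}, and the computation leading to~\eqref{sigmadot} gives $|f|\geq\frac14$. In all cases, therefore,
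\[
\tfrac14\leq|f|+C(|\sigma|+h).
\]
For $0<\ell\leq1$ and $t\in[8,9]$, integrating $\dot\sigma$ over $[t,t+\ell]$ gives
\[
\ell|f(t)|\leq|\sigma(t)|+|\sigma(t+\ell)|+C\int_t^{t+\ell}u_1\,ds+\ell\,\TV_{[t,t+\ell]}(f).
\]
We integrate over $t\in[8,9]$ and use~\eqref{growth}. For some $C_1\geq1$,
\[
\frac\ell4\leq C_1\mathcal E+C_1\ell^2\big(1+\TV_J(u_2)\big).
\]
The choice $\ell^{-1}=8C_1(1+\TV_J(u_2))$ proves (a).

(b) We use a theorem of B\'ar\'any and Grinberg~\cite{BG}. If $A_1,A_2,\dots$ are subsets of the unit ball of a norm on $\R^d$, and $0\in\operatorname{conv}A_j$ for all $j$, then there are points $a_j\in A_j$ all of whose partial sums have norm at most $2d$.

Let $v$ be a relaxed minimizer. By Theorem~\ref{th_stab} and Lemma~\ref{lem_pmp}, there are relaxed controls $v_\tau$ with $\sigma,\sigma_H\geq c\tau$ and $\rho_C(T)\leq V+C\tau$. Let $b_j$ be the mean of $v_\tau$ on the $j$-th subinterval. Applying the theorem to the sets $([0,2]\times\Gamma)-b_j$ gives a piecewise constant ordinary control $v^N$ such that
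\[
\max_{t\leq T}\Big|\int_0^t(v^N-v_\tau)\Big|\leq\frac CN ,
\]
with $C$ independent of $\tau$. By~\eqref{lipschitz}, this control satisfies
\begin{equation}\label{rounded}
\sigma,\sigma_H\geq c\tau-C/N,\qquad\rho_C(T)\leq V+C\tau+C/N .
\end{equation}
It remains to take $\tau=A/N$ with $A$ large. The last assertion follows from (a) and (b), since $N$ constant pieces give $\TV_J(u_2)\leq5N$.
\end{proof}

Consider now a direct method whose unknowns are the values of $(u_1,u_2)$ on $N$ equal subintervals. It computes approximate masses at the nodes, imposes~\eqref{constraints} on them, and minimizes the computed $\rho_C(T)$. We call it \emph{first-order accurate} if the computed masses are within $O(1/N)$ of the exact ones, uniformly over these controls. This includes the error due to the discretization in $x$.

\begin{corollary}\label{cor_direct}
For the data of Theorem~\ref{th_stab} and a first-order accurate direct method, there is $c>0$ such that the following holds for large $N$. The discrete problem is feasible, and each of its global minimizers has at least $cN$ nodes at which $u_2$ jumps between $[0,1]$ and $[4,5]$.
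\end{corollary}

\begin{proof}
For $A$ large, the control in~\eqref{rounded} is feasible for the discrete problem. The true cost of a discrete minimizer is thus at most $V+C/N$. Since $\sigma$ and $\sigma_H$ are uniformly Lipschitz, it violates the constraints by at most $C/N$. Hence $\mathcal E\leq C/N$, and $\TV_J(u_2)\geq cN$ by Theorem~\ref{th_rate}.

By~\eqref{height} and~\eqref{growth}, the sum of $\operatorname{dist}(u_2,\{0,5\})$ over the subintervals contained in $J$ is bounded independently of $N$. Rounding $u_2$ to the nearest point of $\{0,5\}$ therefore changes its variation on $J$ by $O(1)$. The rounded control thus has at least $cN/5-O(1)$ jumps. Only $O(1)$ of them involve a subinterval where $\operatorname{dist}(u_2,\{0,5\})>1$.
\end{proof}

\begin{remark}
By Theorem~\ref{th_rate}(a), admissible schedules with a constant cytostatic dose on $J$ have costs bounded away from the infimum. This does not contradict~\cite{PCLT}, where optimality is studied within a class of such schedules, as $T\to\infty$ for fixed initial data.
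\end{remark}

\section{A Criterion for Existence}\label{S7}

We return to general data, as in Section~\ref{S2}.1.

\begin{theorem}\label{th_exist}
Assume that $\beta_H=\beta_C=0$, and let $r_H,d_H\in C^2([0,1])$ be positive.
\begin{itemize}
\item[(a)] If $r_H/d_H$ is constant, then $\OCP1$ has a solution for every choice of the other data for which it is feasible.
\item[(b)] Otherwise, the other data can be chosen so that $\OCP1$ is strictly feasible and has no solution. If $d_H'\leq0$ and $(r_H/d_H)'<0$ at some point of $(0,1)$, this can be done with $\mu_H$ and $\mu_C$ non-increasing, as in~\cite{OP}.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Write $r_H=kd_H$. Since $\alpha_H<\alpha_C$, the arc $\Gamma$ is still the graph of a concave function. Take a relaxed minimizer, and raise $g_H$ until $(g_C,g_H)\in\Gamma$, leaving $u_1$ and $g_C$ unchanged. This gives an ordinary control.

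Set $y_H=\int_0^t(kg_H-I_H)\,ds$ and $y_C=\int_0^tI_C\,ds$. Integrating~\eqref{state} gives $\rho_i(t)=G_i(t,y_i(t))$, where the functions $G_i$ are the same for both controls. The function $G_H$ is increasing in $y_H$, and $G_C$ is decreasing in $y_C$. The system
\[
\dot y_H=kg_H-a_{HH}G_H(t,y_H)-a_{HC}G_C(t,y_C),\qquad\dot y_C=a_{CH}G_H(t,y_H)+a_{CC}G_C(t,y_C)
\]
is therefore cooperative. By the comparison principle, raising $g_H$ does not decrease $y_H$ or $y_C$. So it does not decrease $\rho_H$ or increase $\rho_C$. The ordinary control is admissible and optimal.

(b) Choose $x_H\in(0,1)$ with $k_H':=(r_H/d_H)'(x_H)\neq0$. For $a,b>0$, we obtain an equivalent problem by multiplying all $r_i,\mu_i$ by $a$, all $d_i$ by $b$, the densities by $a/b$, and $T$ by $1/a$. We may thus assume that $r_H(x_H)$ and $d_H(x_H)$ have the values of Section~\ref{S4}.

Take $\mu_H(x)=0.4\,e^{p(x-x_H)}$, with $p$ such that $m_H'/k_H'$ also has the value of Section~\ref{S4}. Then $k_H'S_H$ is a positive multiple of $(k_H')^2$. We can therefore choose $\varepsilon_H/\varepsilon_C$ so that $w$ and $w_1$ in~\eqref{weights} are unchanged. We keep all the other reference data.

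The proof of Theorem~\ref{th_ref} uses the healthy rates only through their regularity, their values at $x_H$, and the numbers $w,w_1$. It applies without change, and Lemma~\ref{lem_pmp} gives the result. Finally, $p=d_H'(x_H)/d_H(x_H)+m_H'/m_H$ is negative when $d_H'(x_H)\leq0$ and $k_H'<0$.
\end{proof}

\section{Perspectives and Conclusions}\label{S8}

The one-switch theorem of~\cite{OP} has no counterpart for $\OCP1$ that holds for all initial data and horizons, even with the coefficients of that paper. Containment followed by a strike survives in our example, but only as a relaxed control. The proof of Theorem~\ref{th_exist}(a) shows that this cannot be seen in the model where each population has a single phenotype.

The example is asymptotic. We have not computed $c_0$ or the allowed size of the epimutation rates, and we do not claim that the gain from pulsing is large. Nor do we claim that sliding occurs for the initial densities and horizons simulated in~\cite{OP}. A positive sign of $\Phi_H$ on a computed arc with an intermediate cytostatic dose would signal the phenomenon.

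For computations, our results suggest discretizing $(g_C,g_H)\in K$ in place of $u_2$. This adds one scalar control and convex constraints, and the underlying continuous problem then has a solution whenever it is feasible. Under the normality condition of Lemma~\ref{lem_pmp}, the rounding of Section~\ref{S6} turns that solution into an admissible schedule with error $O(1/N)$. Theorem~\ref{th_rate} shows that this order cannot be improved in general.

\end{document}
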